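# On a probing rule with inertial correction for bilevel pseudomonotone VIP with equilibria system and split CFPP beyond demiclosedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We write BPVIP, GEPS and SCFPP for a bilevel pseudomonotone variational inequality problem, a system of generalized equilibrium problems and a split common fixed point problem in real Hilbert spaces. Ceng, Adamu, Shehu and Zhao solved the BPVIP with GEPS and SCFPP constraints for demimetric mappings $S_i$ such that every $I-S_i$ is demiclosed at zero. Keeping or weakening their other assumptions on the problem, we construct a fixed-memory rule that converges strongly if, for each $i$, either $I-S_i$ is demiclosed at zero, or $\mathrm{Fix}(S_i)$ has an interior point, or $\mathrm{Fix}(S_i)$ is a closed hyperplane. In the last two cases $S_i$ is an arbitrary demimetric mapping, and no Slater condition is imposed on the intersection of the constraints. A version that stores one half-space per outer iteration also covers all continuous demimetric mappings.

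In separable spaces the two geometric cases are the only possible ones. For any other nonempty closed convex set $K$, every method based on point evaluations, even a randomized one, almost surely fails to converge to the minimum-norm fixed point of some demimetric mapping whose fixed-point set is a translate of $K$. Finally, for a normalized problem in $\ell^2$ with one split constraint whose fixed-point set contains a ball of radius $r$, the rule attains feasibility error $\theta$ with $O(r^{-2}\theta^{-2})$ evaluations. This order is optimal among deterministic methods.

2020 *Mathematics Subject Classification.* 47H10, 47J25, 65K15, 90C60.

*Keywords.* Demimetric mapping; Demiclosedness; Inertial correction term; BPVIP; GEPS; SCFPP.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and $P_C$ is the metric projection onto $C$. Strong and weak convergence are written $\to$ and $\rightharpoonup$, and $\mathrm{Fix}(S)$ is the fixed-point set of $S$. For $A:\mathcal H\to\mathcal H$, the variational inequality problem (VIP) has the solution set
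$$\mathrm{VI}(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.$$

Given bifunctions $\Theta_1,\Theta_2:C\times C\to\mathbf R$, mappings $B_1,B_2:\mathcal H\to\mathcal H$ and numbers $\eta_1,\eta_2>0$, the GEPS of [5] asks for $(u,v)\in C\times C$ with
$$\begin{cases}\Theta_1(u,y)+\langle B_1v,y-u\rangle+\frac1{\eta_1}\langle u-v,y-u\rangle\ge0&\forall y\in C,\\ \Theta_2(v,y)+\langle B_2u,y-v\rangle+\frac1{\eta_2}\langle v-u,y-v\rangle\ge0&\forall y\in C.\end{cases}\tag{1.1}$$
Under the hypotheses of Proposition 2.1 below, the first components of its solutions are the fixed points of a nonexpansive mapping $G$.

The SCFPP asks for $x$ with $\mathcal T_ix\in\mathrm{Fix}(S_i)$ for $i=1,\dots,N$. Here $\mathcal T_i$ is a bounded linear operator from $\mathcal H$ to a Hilbert space $\mathcal H_i$, and $S_i:\mathcal H_i\to\mathcal H_i$ is demimetric in the sense of Takahashi [18]. Put
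$$\Omega=\mathrm{VI}(C,A)\cap\mathrm{Fix}(G)\cap\bigcap_{i=1}^N\mathcal T_i^{-1}\mathrm{Fix}(S_i).$$
For a strongly monotone Lipschitzian $F$, a contraction $f$ and a suitable $\alpha>0$, the BPVIP with GEPS and SCFPP constraints is
$$\text{find }x^*\in\Omega\text{ such that }\langle(\alpha F-f)x^*,p-x^*\rangle\ge0\quad\forall p\in\Omega.\tag{1.2}$$

Extending work of Eslamian and Kamandi [7], Ceng, Adamu, Shehu and Zhao [4] proposed a method for (1.2), which we recall in outline.

**Algorithm 1.1** (see [4, Algorithm 3.1]).

Step 1. Form $w_n=x_n+\alpha_n(x_n-x_{n-1})+\beta_n(w_{n-1}-x_{n-1})$ and solve $p_n=\lambda_nw_n+(1-\lambda_n)Gp_n$.

Step 2. Obtain $q_n$ from $p_n$ by a subgradient extragradient step for $A$.

Step 3. For the indices with the largest and the smallest residual, form $q_n-\tau_{n,i}\mathcal T_i^*(I-S_i)\mathcal T_iq_n$ with a self-adaptive $\tau_{n,i}$. Let $z_n$ be a convex combination of these two points.

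Step 4. Set $x_{n+1}=\sigma_nf(x_n)+(I-\sigma_n\alpha F)z_n$.

By [4, Theorem 3.1], $x_n\to x^*$ for suitable parameters, provided that $A$ is pseudomonotone and Lipschitzian, $\|A(\cdot)\|$ is sequentially weakly lower semicontinuous on $C$, and **every $I-S_i$ is demiclosed at zero**.

This paper concerns the last hypothesis. It is standard in the theory of such mappings (see, e.g., [2, 3, 7, 18]), but simple examples violate it. The mapping that projects a point onto the first violated member of a list of linear inequalities is demimetric, and it can fail the hypothesis even on the real line. Without demiclosedness, Algorithm 1.1 may stay at a positive distance from $\Omega$ (Example 4.1).

Two lines of earlier work avoid demiclosedness.

- Bauschke, Chen and Wang [1] approximate the nearest fixed point of a quasi-nonexpansive mapping by projecting onto shrinking sets. They require closedness: $y_n\to z$ and $y_n-Sy_n\to0$ must imply $Sz=z$. The first-violated-inequality mapping can fail this condition too.
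- Overrelaxation methods [13] and separation-oracle methods [6, 8] allow discontinuous mappings or oracles. They rely on an interior point of the set described by those mappings, jointly for all of them. This is not available in (1.2): the set $\Omega$ may be a single point, and the range of $\mathcal T_i$ may only touch $\mathrm{Fix}(S_i)$.

We prove the following results.

1. Demiclosedness can be replaced by a condition on the *direction* of $y-S_iy$. It holds in the demiclosed case, and for **every** demimetric mapping whose fixed-point set has an interior point or is a closed hyperplane. Under this condition a fixed-memory rule converges strongly to $x^*$. A version with memory also covers the closed mappings of [1]. See Theorem 3.1.
2. In a separable space, no other shape of $\mathrm{Fix}(S)$ allows all regularity assumptions on $S$ to be dropped, for any method based on point evaluations. See Theorem 4.1.
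3. For a normalized class of split problems with an interior ball, the rule reaches approximate feasibility with the optimal order of evaluations among deterministic methods. See Theorem 4.2.

The construction uses several known ideas. Its basic step is a short run of normalized corrections, as in the perceptron method and in [8]. The alternative "make progress or certify approximate stationarity" is in the spirit of Goldstein [9]. Cuts are aggregated as in Haugazeau's method [2, 11], and the version with memory uses shrinking projections [19] combined with a contraction, as in [12].

Sect. 2 collects definitions and tools. Sect. 3 contains the rule and its convergence analysis. Sect. 4 gives an example and the two optimality theorems, and Sect. 5 concludes.

## 2. Preliminaries

Let $X$ be a real Hilbert space and let $Q\subset X$ be nonempty, closed and convex. The projection $P_Q$ is nonexpansive, and for $a\in X$ and $y\in Q$,
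$$\langle a-P_Qa,y-P_Qa\rangle\le0,\qquad \|y-a\|^2\ge\|P_Qa-a\|^2+\|y-P_Qa\|^2.\tag{2.1}$$
For $a,v\in X$ put
$$W(a,v)=\{x\in X:\langle a-v,x-v\rangle\le0\}.$$
Then $P_{W(a,v)}a=v$. We write $\operatorname{sgn}v=v/\|v\|$ for $v\ne0$, and $\operatorname{sgn}0=0$.

A mapping $S:X\to X$ is called

(i) $\eta$-strongly monotone if $\langle Sx-Sy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$, where $\eta>0$;

(ii) $\rho$-inverse-strongly monotone ($\rho$-ism) if $\langle Sx-Sy,x-y\rangle\ge\rho\|Sx-Sy\|^2$ for all $x,y$, where $\rho>0$;

(iii) pseudomonotone if $\langle Sx,y-x\rangle\ge0$ implies $\langle Sy,y-x\rangle\ge0$ for all $x,y$;

(iv) $\xi$-demimetric, where $\xi<1$, if $\mathrm{Fix}(S)\neq\emptyset$ and
$$\langle y-Sy,y-p\rangle\ge\tfrac{1-\xi}2\|y-Sy\|^2\quad\forall y\in X,\ p\in\mathrm{Fix}(S).$$

We say that $I-S$ is *demiclosed at zero* if $y_n\rightharpoonup z$ and $y_n-Sy_n\to0$ imply $Sz=z$. It is *closed at zero* if this holds whenever $y_n\to z$. Continuity of $S$ implies the latter property.

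Metric projections are $(-1)$-demimetric. A nonexpansive $S$ with a fixed point is $0$-demimetric, and $I-S$ is then demiclosed at zero by Browder's principle. The fixed-point set of a demimetric mapping is closed and convex [18]. With $d_S(y)=\operatorname{sgn}(y-Sy)$, definition (iv) gives
$$\langle d_S(y),y-p\rangle\ge\tfrac{1-\xi}2\|y-Sy\|\quad\forall y\in X,\ p\in\mathrm{Fix}(S).\tag{2.2}$$

**Definition 2.1.** Let $d:Q\to X$ satisfy $\|d(y)\|\le1$ on $Q$. A bounded sequence $\{u_n\}\subset X$ is *asymptotically stationary for $(Q,d)$* if for every $b\in Q$ there are $y_n\in Q$ with
$$y_n-u_n\to0\quad\text{and}\quad\limsup_{n\to\infty}\langle d(y_n),y_n-b\rangle\le0.\tag{2.3}$$
Subsequences inherit this property.

**Definition 2.2.** A demimetric mapping $S:X\to X$ is *directionally demiclosed* if $z\in\mathrm{Fix}(S)$ whenever $\{u_n\}$ is asymptotically stationary for $(X,d_S)$ and $u_n\rightharpoonup z$. It is *directionally closed* if this holds whenever $u_n\to z$.

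The first property implies the second. Lemma 3.4 gives checkable criteria for both.

**Lemma 2.1** (Minty's lemma; see [4, Lemma 2.3]). Let $A$ be continuous and pseudomonotone. A point $z\in C$ belongs to $\mathrm{VI}(C,A)$ if and only if $\langle Ay,y-z\rangle\ge0$ for all $y\in C$. In particular, $\mathrm{VI}(C,A)$ is closed and convex.

**Lemma 2.2.** Let $D_1\supset D_2\supset\cdots$ be closed convex sets with nonempty intersection $D$. Then $P_{D_n}a\to P_Da$ for every $a$.

*Proof.* We recall the standard argument. Put $p_n=P_{D_n}a$. The numbers $\|p_n-a\|$ are nondecreasing and at most $\operatorname{dist}(a,D)$. By (2.1), $\|p_k-p_n\|^2\le\|p_k-a\|^2-\|p_n-a\|^2$ for $k\ge n$. So $\{p_n\}$ converges to a point of $D$ whose distance from $a$ is at most $\operatorname{dist}(a,D)$. ∎

**Lemma 2.3** (Matoušková [14]). If $Z$ is a closed convex subset of a Hilbert space $X$ with empty interior, then there is a Radon probability measure $\nu$ on $X$ with $\nu(Z+x)=0$ for all $x\in X$.

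We use the usual hypotheses on a bifunction $\Theta:C\times C\to\mathbf R$. For all $x,y,z\in C$:

(H1) $\Theta(x,x)=0$;

(H2) $\Theta(x,y)+\Theta(y,x)\le0$;

(H3) $\limsup_{t\downarrow0}\Theta((1-t)x+tz,y)\le\Theta(x,y)$;

(H4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

For $\lambda>0$ and $x\in\mathcal H$, the resolvent $T^\Theta_\lambda x$ is then the unique $u\in C$ with $\Theta(u,y)+\lambda^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$.

**Proposition 2.1** ([5]; see [4, Propositions 2.2 and 2.4]). Let $\Theta_1,\Theta_2$ satisfy (H1)–(H4). Let $B_1$ be $\rho$-ism and $B_2$ be $\sigma$-ism, and let $\eta_1\in(0,2\rho)$ and $\eta_2\in(0,2\sigma)$. Then
$$G=T^{\Theta_1}_{\eta_1}(I-\eta_1B_1)T^{\Theta_2}_{\eta_2}(I-\eta_2B_2)$$
is nonexpansive, and $(u,v)$ solves (1.1) if and only if $u=Gu$ and $v=T^{\Theta_2}_{\eta_2}(I-\eta_2B_2)u$.

## 3. Main Results

We allow $N\in\{1,2,\dots\}\cup\{\infty\}$ and assume the following.

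(C1) $F:\mathcal H\to\mathcal H$ is $\eta$-strongly monotone and $\kappa$-Lipschitzian, $\alpha\in(0,2\eta/\kappa^2)$, and $f:\mathcal H\to\mathcal H$ is $\delta$-contractive with $\delta<\zeta:=1-\sqrt{1-\alpha(2\eta-\alpha\kappa^2)}$.

(C2) The data of the GEPS satisfy the hypotheses of Proposition 2.1.

(C3) $A:\mathcal H\to\mathcal H$ is continuous and pseudomonotone on $\mathcal H$.

(C4) Each $S_i:\mathcal H_i\to\mathcal H_i$ is demimetric, and each $\mathcal T_i:\mathcal H\to\mathcal H_i$ is bounded and linear.

(C5) $\Omega\ne\emptyset$.

(C6) The positive numbers $\varepsilon_n,\theta_n$ tend to $0$, and the positive integers $m_n$ tend to $\infty$.

To treat all constraints alike, set $\mathcal H_{-1}=\mathcal H_0=\mathcal H$, $\mathcal T_{-1}=\mathcal T_0=I$ and $S_0=G$, and define
$$(Q_{-1},d_{-1})=(C,\operatorname{sgn}A(\cdot)),\qquad (Q_i,d_i)=(\mathcal H_i,d_{S_i})\quad(i\ge0).$$
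By Lemma 2.1 and (2.2), every $p\in\Omega$ satisfies, for all $i\ge-1$,
$$\mathcal T_ip\in Q_i\quad\text{and}\quad\langle d_i(y),y-\mathcal T_ip\rangle\ge0\quad\forall y\in Q_i.\tag{3.1}$$
Put $N_n=N$ if $N<\infty$, and $N_n=n$ otherwise. Let $L_n=\max_{-1\le i\le N_n}\|\mathcal T_i\|$.

**The probe.** Given $(Q,d)$, a point $u$, a radius $\theta>0$ and an integer $m\ge1$, compute
$$y_0=P_Qu,\qquad y_{k+1}=P_Q\Big(y_k-\frac{\theta}{2m}\,d(y_k)\Big)\quad(0\le k<2m^2).$$
At the first $k\in\{0,\dots,2m^2\}$ with $\|y_k-u\|\ge\theta$, stop, *reject* $u$ and return $e=u-y_k$. If there is no such $k$, *accept* $u$.

**Algorithm 3.1.**

Initialization: Choose $x_0,x_1,w_0\in\mathcal H$, put $D_1=\mathcal H$, and fix Option I or Option II of Step 4.

Iterative Steps: For $n\ge1$ proceed as follows.

Step 1. Choose $\alpha_n,\beta_n\in[0,1]$ with $\alpha_n\|x_n-x_{n-1}\|\le\varepsilon_n$ and $\beta_n\|w_{n-1}-x_{n-1}\|\le\varepsilon_n$. Put
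$$w_n=x_n+\alpha_n(x_n-x_{n-1})+\beta_n(w_{n-1}-x_{n-1}),\qquad a_n=f(x_n)+(I-\alpha F)w_n,$$
and set $v=P_{D_n}a_n$.

Step 2. For $-1\le i\le N_n$, apply the probe for $(Q_i,d_i)$ to $\mathcal T_iv$ with parameters $\theta_n,m_n$. If all probes accept, go to Step 4.

Step 3. Take an index $i$ whose probe rejects, and let $e$ be the returned vector. Put
$$E=\{x\in\mathcal H:\langle\mathcal T_i^*e,v-x\rangle\ge\tfrac14\|e\|^2\},\qquad v^+=P_{D_n\cap W(a_n,v)\cap E}\,a_n.$$
Replace $v$ by $v^+$ and return to Step 2.

Step 4. Set $x_{n+1}=v$ and
$$D_{n+1}=\mathcal H\quad\text{(Option I)},\qquad D_{n+1}=D_n\cap W(a_n,x_{n+1})\quad\text{(Option II)}.$$

With Option I, Step 3 projects onto an intersection of at most two half-spaces, for which there is a closed formula [2]. The probes can be run one after another, so only a fixed number of vectors is stored. Option II keeps one further half-space per outer iteration. Neither option uses the demimetric constants or the norms $\|\mathcal T_i\|$.

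By (C5) and the facts in Sect. 2, $\Omega$ is nonempty, closed and convex. Expanding the square shows that $I-\alpha F$ is $(1-\zeta)$-Lipschitzian. Hence
$$\Gamma:=f+I-\alpha F$$
is a contraction with constant $q:=1-\zeta+\delta<1$. Problem (1.2) is equivalent to $x^*=P_\Omega\Gamma x^*$, so it has a unique solution $x^*$. Since $\|w_n-x_n\|\le2\varepsilon_n$, we also have
$$\|a_n-\Gamma p\|\le q\|x_n-p\|+2\varepsilon_n\quad\forall p\in\mathcal H.\tag{3.2}$$

The first lemma shows that a rejection yields a cut of depth at least $\theta/4$, however small the residuals $\|y-S_iy\|$ are.

**Lemma 3.1.** Let $d:Q\to X$ be any mapping with $\|d(y)\|\le1$ on $Q$.

(i) If the probe rejects $u$ and returns $e$, then $\langle e,u-p\rangle\ge\frac14\|e\|^2$ for every $p\in Q$ such that $\langle d(y),y-p\rangle\ge0$ for all $y\in Q$.

(ii) If the probe accepts $u$, then for every $b\in Q$ there is $y\in Q$ with
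$$\|y-u\|<\theta\quad\text{and}\quad\langle d(y),y-b\rangle\le\frac{\|u-b\|+\theta}{m}.$$

*Proof.* Put $s=\theta/(2m)$ and $M=2m^2$, so that $Ms^2=\theta^2/2$ and $Ms=m\theta$. For $b\in Q$, the nonexpansiveness of $P_Q$ gives $\|y_0-b\|\le\|u-b\|$ and
$$\|y_{j+1}-b\|^2\le\|y_j-b\|^2-2s\langle d(y_j),y_j-b\rangle+s^2.$$
We sum over $j<k$ and use the identity
$$\|u-b\|^2-\|y_k-b\|^2=2\langle u-y_k,u-b\rangle-\|u-y_k\|^2.$$
For every computed $y_k$ this yields
$$2s\sum_{j<k}\langle d(y_j),y_j-b\rangle\le2\langle u-y_k,u-b\rangle-\|u-y_k\|^2+\frac{\theta^2}2.\tag{3.3}$$

For (i), take $b=p$ and let $k$ be the stopping index. The left side of (3.3) is nonnegative and $\|e\|\ge\theta$. Therefore $2\langle e,u-p\rangle\ge\|e\|^2-\theta^2/2\ge\|e\|^2/2$.

For (ii), take $k=M$. All the points $y_j$ satisfy $\|y_j-u\|<\theta$, so
$$2m\theta\min_{j<M}\langle d(y_j),y_j-b\rangle\le2\theta\|u-b\|+\frac{\theta^2}2.$$
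A minimizing $y_j$ has the required properties. ∎

**Lemma 3.2.** Algorithm 3.1 is well defined. For every $n$,
$$\Omega\subset D_{n+1}\cap W(a_n,x_{n+1}),\tag{3.4}$$
and iteration $n$ evaluates each $d_i$ at most
$$2m_n^2\Big(1+\frac{16L_n^2\operatorname{dist}(a_n,\Omega)^2}{\theta_n^2}\Big)\tag{3.5}$$
times. With Option II, $x_{n+1}=P_{D_{n+1}}a_n$.

*Proof.* Assume inductively that $\Omega\subset D_n$. We claim that every point $v$ in iteration $n$ is the projection of $a_n$ onto a closed convex set lying between $\Omega$ and $D_n$. This holds in Step 1. If it holds for $v$, then $\Omega\subset W(a_n,v)$ by (2.1). Also $\Omega\subset E$ by (3.1) and Lemma 3.1(i). So $v^+$ exists and has the same property. In particular, $\|v-a_n\|\le\operatorname{dist}(a_n,\Omega)$ throughout.

Since $v^+\in E$, we have $\|e\|^2/4\le L_n\|e\|\,\|v-v^+\|$, and thus $\|v-v^+\|\ge\theta_n/(4L_n)$. Since $v^+\in W(a_n,v)$, it follows that
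$$\|v^+-a_n\|^2\ge\|v-a_n\|^2+\frac{\theta_n^2}{16L_n^2}.$$
Hence Step 3 is executed at most $16L_n^2\operatorname{dist}(a_n,\Omega)^2/\theta_n^2$ times. Step 2 is executed once more than Step 3, and each probe makes at most $2m_n^2$ evaluations. This proves (3.5), and (3.4) follows from the claim.

With Option II, the point $x_{n+1}=P_{W(a_n,x_{n+1})}a_n$ belongs to the subset $D_{n+1}$ of $W(a_n,x_{n+1})$. So it equals $P_{D_{n+1}}a_n$. ∎

**Lemma 3.3.** The sequences $\{x_n\}$ and $\{a_n\}$ are bounded. For each $i\ge-1$, the sequence $\{\mathcal T_ix_n\}$ is asymptotically stationary for $(Q_i,d_i)$.

*Proof.* By (3.4), $x^*\in W(a_n,x_{n+1})$, that is,
$$\|x_{n+1}-x^*\|^2\le\langle a_n-x^*,x_{n+1}-x^*\rangle.\tag{3.6}$$
Together with (3.2), this gives
$$\|x_{n+1}-x^*\|\le\|a_n-x^*\|\le q\|x_n-x^*\|+2\varepsilon_n+\|\Gamma x^*-x^*\|.$$
Since $q<1$, both sequences are bounded.

For fixed $i$ and all large $n$, the point $\mathcal T_ix_{n+1}$ is accepted by the probe with parameters $\theta_n,m_n$. Lemma 3.1(ii) and (C6) now give (2.3). ∎

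The next lemma identifies mappings that satisfy Definition 2.2.

**Lemma 3.4.** Let $S:X\to X$ be demimetric.

(i) If $I-S$ is demiclosed at zero, then $S$ is directionally demiclosed. If $I-S$ is closed at zero, then $S$ is directionally closed.

(ii) If $\mathrm{Fix}(S)$ has an interior point or is a closed hyperplane, then $S$ is directionally demiclosed.

(iii) $S$ is directionally closed if and only if for each $z\notin\mathrm{Fix}(S)$ there are $h\in X$ and $\epsilon>0$ such that $\langle d_S(y),h\rangle\ge\epsilon$ whenever $\|y-z\|\le\epsilon$.

*Proof.* Let $\{u_n\}$ be asymptotically stationary for $(X,d_S)$, with weak or strong limit $z$. Every sequence $\{y_n\}$ in (2.3) converges to $z$ in the same sense.

(i) Take $b\in\mathrm{Fix}(S)$ in (2.3). By (2.2), $y_n-Sy_n\to0$, and the respective hypothesis gives $Sz=z$.

(ii) Suppose that $\mathrm{Fix}(S)$ contains the closed ball with centre $c$ and radius $r>0$. Applying (2.2) with $p=c+r\,d_S(y)$, we find
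$$\langle d_S(y),y-c\rangle\ge r\quad\forall y\notin\mathrm{Fix}(S).\tag{3.7}$$
Hence (2.3) with $b=c$ forces $y_n\in\mathrm{Fix}(S)$ for large $n$. This set is weakly closed, so it contains $z$.

Suppose next that $K=\mathrm{Fix}(S)$ is a closed hyperplane. For $y\notin K$, the affine function $p\mapsto\langle d_S(y),y-p\rangle$ is positive on $K$ by (2.2), and therefore constant on $K$. So $d_S(y)$ is a unit normal to $K$, and the constant equals $\operatorname{dist}(y,K)$. Now (2.3) with $b\in K$ gives $\operatorname{dist}(y_n,K)\to0$, whence $z\in K$.

(iii) Suppose that the stated condition holds and $u_n\to z\notin\mathrm{Fix}(S)$. For $b=z-h$ we get
$$\langle d_S(y_n),y_n-b\rangle\ge\epsilon-\|y_n-z\|$$
for large $n$, which contradicts (2.3).

Conversely, suppose that the condition fails at some $z\notin\mathrm{Fix}(S)$. For any $b$, its failure with $h=z-b$ and $\epsilon=1/n$ provides $y_n$ with $\|y_n-z\|\le1/n$ and $\langle d_S(y_n),y_n-b\rangle<2/n$. Thus the constant sequence $z$ is asymptotically stationary, and $S$ is not directionally closed. ∎

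For the lower-level VIP we adapt the perturbation argument of [20], also used in [4, Lemma 3.5].

**Lemma 3.5.** Every weak sequential cluster point $z$ of $\{x_n\}$ belongs to $\mathrm{VI}(C,A)\cap\mathrm{Fix}(G)$.

*Proof.* Lemmas 3.3 and 3.4(i), applied to $S_0=G$, give $Gz=z$.

Fix $b\in C$. By Lemma 3.3 with $i=-1$, there are $y_k\in C$ with $y_k\rightharpoonup z$ and
$$t_k:=\max\{0,\langle\operatorname{sgn}Ay_k,y_k-b\rangle\}\to0.$$
In particular, $z\in C$. Put $b_k=b+t_k\operatorname{sgn}Ay_k$. Then $b_k\to b$ and $\langle Ay_k,b_k-y_k\rangle\ge0$, also when $Ay_k=0$. Pseudomonotonicity gives $\langle Ab_k,b_k-y_k\rangle\ge0$. Since $Ab_k\to Ab$, we obtain $\langle Ab,b-z\rangle\ge0$, and Lemma 2.1 applies. ∎

**Theorem 3.1.** Assume (C1)–(C6). Let $\{x_n\}$ be generated by Algorithm 3.1, and let $x^*$ be the unique solution of (1.2).

(a) With either option, $x_n\to x^*$ if every $S_i$ is directionally demiclosed. This is the case if, for each $i$, at least one of the following holds:

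- $I-S_i$ is demiclosed at zero;
- $\mathrm{Fix}(S_i)$ has an interior point;
- $\mathrm{Fix}(S_i)$ is a closed hyperplane.

(b) With Option II and no further assumption, $\{x_n\}$ converges strongly to a point $z\in\mathrm{VI}(C,A)\cap\mathrm{Fix}(G)$ such that
$$\langle(\alpha F-f)z,p-z\rangle\ge0\quad\forall p\in\Omega.\tag{3.8}$$
Moreover, $\mathcal T_iz\in\mathrm{Fix}(S_i)$ for each directionally closed $S_i$. If every $S_i$ is directionally closed, then $z=x^*$. In particular, for Option II the list in (a) extends to mappings with $I-S_i$ closed at zero, and so to all continuous demimetric mappings.

*Proof.* (a) Let $x_{n_k}\rightharpoonup z$. For each $i\ge1$, the sequence $\{\mathcal T_ix_{n_k}\}$ converges weakly to $\mathcal T_iz$ and is asymptotically stationary by Lemma 3.3. Hence $\mathcal T_iz\in\mathrm{Fix}(S_i)$, and Lemma 3.5 gives $z\in\Omega$. Since $\{x_n\}$ is bounded and $x^*=P_\Omega\Gamma x^*$, it follows that
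$$\limsup_{n\to\infty}\langle\Gamma x^*-x^*,x_{n+1}-x^*\rangle\le0.$$
By (3.6) and (3.2),
$$\|x_{n+1}-x^*\|^2\le\big(q\|x_n-x^*\|+2\varepsilon_n\big)\|x_{n+1}-x^*\|+\langle\Gamma x^*-x^*,x_{n+1}-x^*\rangle.$$
The finite number $\Lambda=\limsup_n\|x_n-x^*\|$ therefore satisfies $\Lambda^2\le q\Lambda^2$. Thus $\Lambda=0$. The three sufficient conditions come from Lemma 3.4.

(b) The sets $D_n$ decrease, and $D=\bigcap_nD_n$ contains $\Omega$. Let $z$ be the fixed point of the contraction $P_D\Gamma$. By Lemma 3.2 and (3.2),
$$\begin{aligned}\|x_{n+1}-z\|&\le\|P_{D_{n+1}}a_n-P_{D_{n+1}}\Gamma z\|+\|P_{D_{n+1}}\Gamma z-P_D\Gamma z\|\\&\le q\|x_n-z\|+2\varepsilon_n+\|P_{D_{n+1}}\Gamma z-P_D\Gamma z\|.\end{aligned}$$
The last two terms tend to zero by (C6) and Lemma 2.2. Taking upper limits gives $x_n\to z$.

Inequality (3.8) follows from $z=P_D\Gamma z$, (2.1) and $\Omega\subset D$. Lemma 3.5 gives $z\in\mathrm{VI}(C,A)\cap\mathrm{Fix}(G)$. If $S_i$ is directionally closed, then $\mathcal T_ix_n\to\mathcal T_iz$ and Lemma 3.3 give $\mathcal T_iz\in\mathrm{Fix}(S_i)$. If this holds for every $i$, then $z\in\Omega$, and (3.8) identifies $z$ with $x^*$. ∎

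**Corollary 3.1.** Assume (C1)–(C6), and let $\mathrm{Fix}(S_i)$ contain the closed ball with centre $c$ and radius $r>0$. If $i\le N_n$ and $m_nr>\|\mathcal T_ix_{n+1}-c\|+\theta_n$, which is true for all large $n$, then
$$\operatorname{dist}(\mathcal T_ix_{n+1},\mathrm{Fix}(S_i))<\theta_n.$$
If $N<\infty$, $\theta_n=2^{-n}$ and $m_n=n$, then the first $n$ iterations use $O(\theta_n^{-2}\log^2(1/\theta_n))$ evaluations of each mapping.

*Proof.* Lemma 3.1(ii) with $b=c$ provides $y$ with $\|y-\mathcal T_ix_{n+1}\|<\theta_n$ and $\langle d_i(y),y-c\rangle<r$. By (3.7), $y\in\mathrm{Fix}(S_i)$. For the second assertion, sum (3.5) and use the boundedness of $\{a_n\}$. ∎

**Remark 3.1.** We compare Theorem 3.1 with earlier results.

(i) Every problem covered by [4, Theorem 3.1] is covered by part (a) with the fixed-memory Option I. The theorem also admits countably many split constraints, with no uniform bound on their constants. The price is an inner loop in each iteration, whose cost is bounded by (3.5).

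(ii) The interior point in (a) belongs to $\mathrm{Fix}(S_i)$ alone. It need not be known, lie in the range of $\mathcal T_i$, or be compatible with the other constraints.

(iii) The rule and Definition 2.2 depend only on the directions $d_{S_i}$. Hence the conclusions persist when $S_i$ is replaced by $y\mapsto y-t_i(y)(y-S_iy)$, for an arbitrary function $t_i:\mathcal H_i\to(0,1]$. Such a change can destroy both demiclosedness and the closedness required in [1].

(iv) Condition (C3) is weaker than its counterpart in [4]. This is a by-product of treating all constraints alike, and we do not present it as the contribution of the paper. For recent work on non-Lipschitz VIPs, see, e.g., [16, 17].

**Remark 3.2.** Let $S$ be any $\xi$-demimetric mapping. Suppose that we know a closed affine subspace $Y\supset\mathrm{Fix}(S)$ in which $\mathrm{Fix}(S)$ has nonempty relative interior. Let $\Pi$ be the orthogonal projector onto $Y-Y$, and put $\widetilde Sy=y-\Pi(I-S)P_Yy$. Whenever $P_Yp\in\mathrm{Fix}(S)$,
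$$\langle y-\widetilde Sy,y-p\rangle=\langle(I-S)P_Yy,P_Yy-P_Yp\rangle\ge\tfrac{1-\xi}2\|(I-S)P_Yy\|^2\ge\tfrac{1-\xi}2\|y-\widetilde Sy\|^2.$$
It follows that $\mathrm{Fix}(\widetilde S)=P_Y^{-1}\mathrm{Fix}(S)$, which has an interior point, and that $\widetilde S$ is demimetric. Since $\mathrm{Fix}(S)=\mathrm{Fix}(P_Y)\cap\mathrm{Fix}(\widetilde S)$, Theorem 3.1(a) applies once $S$ is replaced by the pair $P_Y,\widetilde S$. In particular, for finite-dimensional $\mathcal H_i$, knowing the affine hull of $\mathrm{Fix}(S_i)$ suffices for every demimetric $S_i$.

## 4. Viability and Limits of Performability

In this section we take
$$C=\mathcal H,\quad A=B_1=B_2=f=0,\quad\Theta_1=\Theta_2=0,\quad F=I,\quad\alpha=1,\quad N=1,$$
and write $S=S_1$ and $\mathcal T=\mathcal T_1$. Then $G=I$, and $x^*$ is the minimum-norm point of $\Omega=\mathcal T^{-1}\mathrm{Fix}(S)$. Negative results for this special case apply to (1.2) as well.

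**Example 4.1.** Let $\mathcal H=\mathcal H_1=\mathbf R$, $\mathcal T=I$, and
$$Sy=\begin{cases}(y+1)/2,&y<1,\\ \max\{y,2\},&y\ge1.\end{cases}$$
Then $\mathrm{Fix}(S)=[2,\infty)$ and $x^*=2$. Since $y\le Sy\le2$ for $y\le2$, the mapping is $(-1)$-demimetric.

Start Algorithm 1.1 at $0$ without inertia. The stepsize rule of [4] gives $0<\tau_{n,1}<2$, and
$$x_{n+1}=(1-\sigma_n)\Big(x_n+\frac{\tau_{n,1}}2(1-x_n)\Big).$$
So all iterates remain in $[0,1)$. The method of [1], started at $0$, becomes $x_{n+1}=(x_n+Sx_n)/2$ and converges to $1\notin\mathrm{Fix}(S)$. Algorithm 3.1 converges to $2$ by Theorem 3.1(a).

We next show that the geometric conditions in Theorem 3.1(a) are exact. A *method* successively queries points $y_1,y_2,\dots$ and receives the answers $y_k-Sy_k$. After each answer it produces an output. Queries and outputs are arbitrary functions of the finite string of previous answers, and memory and computation are unrestricted. In a *randomized method* these functions also depend on a random seed, measurably for each fixed string. Algorithm 3.1 is a deterministic method if its latest iterate is taken as the output.

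**Lemma 4.1.** Let $K\subset\mathcal H$ be nonempty, closed and convex, with empty interior, and not a closed hyperplane. Then there are $x\in K$ and $h\in\mathcal H$ such that $x-h\notin K$ and $K+[0,1]h$ has empty interior.

*Proof.* If $K$ lies in a closed hyperplane $Y$, take $x\in K$, $x'\in Y\setminus K$ and $h=x-x'$. Then $K+[0,1]h\subset Y$.

Assume now that $K$ lies in no closed hyperplane. Take any $x\in K$ and $x'\notin K$, and put $h=x-x'$. Suppose that $K+[0,1]h$ contains an open ball $U$. Choose a closed ball $B$ whose interior contains $U-[0,1]h$. Let $\pi$ be the orthogonal projector onto $h^\perp$, and let $V=\pi(U)$, an open ball in $h^\perp$.

For $y\in V$, the set $\{s\in\mathbf R:y+sh\in K\cap B\}$ is a nonempty compact interval $[g_-(y),g_+(y)]$. The function $g_-$ is convex and $g_+$ is concave. Both are bounded on $V$, and hence continuous. If $g_-<g_+$ at some point, then $K$ has an interior point. So $g_-=g_+$ is a continuous affine function on $V$. Consequently $K\cap B\cap\pi^{-1}(V)$ lies in a closed hyperplane $Y$.

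Pick $k_0\in K\cap(U-[0,1]h)$. The set $B\cap\pi^{-1}(V)$ is a neighbourhood of $k_0$. Hence, for each $k\in K$, an initial part of the segment from $k_0$ to $k$ lies in $Y$. This gives $K\subset Y$, a contradiction. ∎

That separation oracles have difficulty with lower-dimensional sets is familiar from finite-dimensional optimization [10]. The following theorem gives the exact boundary for convergence in a separable Hilbert space.

**Theorem 4.1.** Let $\mathcal H=\mathcal H_1$ be separable, let $\mathcal T=I$, and let $K\subset\mathcal H$ be nonempty, closed and convex. The following are equivalent.

(i) $K$ has an interior point or is a closed hyperplane.

(ii) Every demimetric $S$ with $\mathrm{Fix}(S)=K$ is directionally demiclosed.

(iii) Every demimetric $S$ with $\mathrm{Fix}(S)=K$ is directionally closed.

(iv) There is a deterministic method whose outputs converge strongly to $x^*$ for every demimetric $S$ whose fixed-point set is a translate of $K$.

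(v) There is a randomized method whose outputs converge weakly to $x^*$ with positive probability for every $(-1)$-demimetric $S$ whose fixed-point set is a translate of $K$.

*Proof.* Lemma 3.4(ii) gives (i)⇒(ii). The implications (ii)⇒(iii) and (iv)⇒(v) are immediate. Directional closedness is preserved under conjugation by a translation, so Theorem 3.1(b) gives (iii)⇒(iv).

It remains to assume that (i) fails and to defeat a given randomized method. Take $x$ and $h$ from Lemma 4.1, and put $Z=K+[0,1]h$. This set is closed and convex and has empty interior.

*Step 1: a family of mappings.* By separation and the Lindelöf property, there are countably many unit vectors $e_j$ and numbers $b_j$ with
$$Z=\bigcap_j\{y:\langle e_j,y\rangle\le b_j\}.$$
For $t\in\mathcal H$ and $s\in[0,1]$, put $K_{t,s}=K+t+sh\subset Z+t$ and define $S_{t,s}$ as follows.

- If $y\in Z+t$, let $S_{t,s}y=P_{K_{t,s}}y$.
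- If $y\notin Z+t$, let $j$ be the first index with $\langle e_j,y-t\rangle>b_j$. Let $k\ge0$ be the least integer with $2^{-k}\le\langle e_j,y-t\rangle-b_j$, and put $S_{t,s}y=y-2^{-k}e_j$.

Clearly $\mathrm{Fix}(S_{t,s})=K_{t,s}$. In the second case, every $p\in K_{t,s}$ satisfies
$$\langle y-S_{t,s}y,y-p\rangle=2^{-k}\langle e_j,y-p\rangle\ge2^{-2k}=\|y-S_{t,s}y\|^2.$$
In the first case the same inequality follows from (2.1). So $S_{t,s}$ is $(-1)$-demimetric. Outside $Z+t$, the answers are Borel functions of $y$, do not depend on $s$, and belong to the fixed countable set $\Delta=\{2^{-k}e_j\}_{j,k}$.

*Step 2: the solutions vary with $s$.* The solution for $S_{t,s}$ is
$$x^*(t,s)=t+sh+P_K(-t-sh),$$
which is continuous in $(t,s)$. Since $x\in K$ and $x-h\notin K$, we have $x^*(-x,0)=0\ne x^*(-x,1)$. Hence there is an open ball $U$ about $-x$ such that $x^*(t,0)\ne x^*(t,1)$ for $t\in U$. For such $t$, the continuous path $s\mapsto x^*(t,s)$ takes uncountably many values.

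*Step 3: a translate that is never hit.* Lemma 2.3, applied to $-Z$, gives a probability measure $\nu$ with $\nu(y-Z)=0$ for all $y$. After restricting $\nu$ to a small ball of positive measure, normalizing and translating, we may assume that $\nu(U)=1$.

For a finite string $\gamma$ of elements of $\Delta$, let $y_\gamma(\omega)$ be the query made with seed $\omega$ after the answers $\gamma$. There are countably many such strings. Thus, for each $\omega$,
$$\nu\{t:y_\gamma(\omega)\in Z+t\text{ for some }\gamma\}\le\sum_\gamma\nu\big(y_\gamma(\omega)-Z\big)=0.$$
By Fubini's theorem, there is $t\in U$ such that, almost surely, no $y_\gamma(\omega)$ belongs to $Z+t$.

*Step 4: conclusion.* Fix this $t$. By induction on the number of queries, for almost every seed the run on $S_{t,s}$ never queries a point of $Z+t$ and is the same for all $s\in[0,1]$. The events that this common output sequence converges weakly to prescribed distinct points are disjoint. At most countably many of them have positive probability. By Step 2, there is $s$ for which weak convergence to $x^*(t,s)$ has probability zero. Hence (v) fails. ∎

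For instance, Theorem 4.1 excludes a point or a segment in $\mathbf R^2$, and the positive cone of $\ell^2$. So (C1)–(C5) alone do not permit any convergent method, even in the plane.

We finally determine the cost of approximate feasibility when an interior ball exists. Let $\mathcal H=\ell^2$, $\mathcal H_1=\mathbf R\times\ell^2$ and $\mathcal Tx=(0,x)$. For $r\in(0,1]$, let $\mathcal S_r$ be the class of demimetric mappings $S$ on $\mathcal H_1$ such that

- $\mathrm{Fix}(S)$ contains a closed ball of radius $r$ whose centre has norm at most $2$;
- $\Omega=\mathcal T^{-1}\mathrm{Fix}(S)$ contains a point of norm at most $1$.

The lower bound below uses the resisting-oracle technique of Nemirovski and Yudin [15].

**Theorem 4.2.** Let $r\in(0,1]$ and $\theta\in(0,1/3]$.

(i) For every $S\in\mathcal S_r$, the first iteration of Algorithm 3.1 with $\theta_1=\theta$ and $m_1=\lceil4/r\rceil$ uses at most $850\,r^{-2}\theta^{-2}$ evaluations of $S$. Its result satisfies
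$$\|x_2\|\le\|x^*\|,\qquad\operatorname{dist}(\mathcal Tx_2,\mathrm{Fix}(S))<\theta.$$

(ii) For every deterministic method that returns a point $\bar x$ after at most $\lfloor r^{-2}\theta^{-2}/8\rfloor$ evaluations, there is a $(-1)$-demimetric $S\in\mathcal S_r$ for which $\operatorname{dist}(\mathcal T\bar x,\mathrm{Fix}(S))>\theta$.

*Proof.* (i) Here $a_1=0$ and $L_1=1$. By (3.4), $\|x_2\|\le\|x^*\|\le1$. If $c$ is the centre of the ball, then $\|\mathcal Tx_2-c\|+\theta<4\le m_1r$, so Corollary 3.1 gives the distance estimate. Since $m_1\le5/r$, the bound (3.5) is at most $50r^{-2}\cdot17\theta^{-2}$.

(ii) Put $l=\lfloor r^{-2}\theta^{-2}/8\rfloor\ge1$ and $b=(2l)^{-1/2}$, so that $r\theta\le b/2$. For orthonormal vectors $g_1,\dots,g_{2l}\in\ell^2$, define
$$E_j=\{(t,u)\in\mathcal H_1:rt+\langle g_j,u\rangle\ge b\},\qquad K=\bigcap_{j=1}^{2l}E_j.$$
Let $S$ fix the points of $K$ and project every other point onto the first $E_j$ that does not contain it. By (2.1), $S$ is $(-1)$-demimetric, and $\mathrm{Fix}(S)=K$.

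The unit vector $u^\circ=b\sum_jg_j$ belongs to $\Omega$. The point $(\sqrt2,u^\circ)$ has norm $\sqrt3$ and lies in every $E_j$, at distance $r\sqrt2/\sqrt{1+r^2}\ge r$ from its boundary. Hence $S\in\mathcal S_r$.

We choose the vectors $g_j$ while the method runs, and we may assume that it makes exactly $l$ queries. At the $j$-th query $(t_j,u_j)$, choose a unit vector $g_j$ orthogonal to $g_1,\dots,g_{j-1}$ and to $u_1,\dots,u_j$. Answer according to the first violated set among $E_1,\dots,E_j$, and answer $0$ if none is violated. After $\bar x$ is returned, complete the orthonormal system by vectors $g_{l+1},\dots,g_{2l}$ orthogonal to $u_1,\dots,u_l$ and $\bar x$.

These answers agree with the final mapping $S$. Indeed, $\langle g_k,u_j\rangle=0$ for all $k\ge j$, so the $j$-th query violates such an $E_k$ if and only if it violates $E_j$.

Suppose that some $(t,u)\in K$ lies within distance $\theta$ of $(0,\bar x)$. For $j>l$,
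$$\langle g_j,u-\bar x\rangle=\langle g_j,u\rangle\ge b-r\theta\ge b/2.$$
Bessel's inequality gives $\|u-\bar x\|^2\ge lb^2/4=1/8>\theta^2$, a contradiction. Since the distance to $K$ is attained, this proves (ii). ∎

## 5. Conclusions

Under (C1)–(C6), the demiclosedness hypothesis of [4, Theorem 3.1] can be replaced by directional demiclosedness for a fixed-memory rule, and by directional closedness for a rule that stores one half-space per outer iteration. A demimetric mapping needs no further regularity when its fixed-point set has an interior point or is a closed hyperplane. In separable spaces, Theorem 4.1 shows that these are the only such sets. For the class $\mathcal S_r$, the deterministic cost of feasibility error $\theta$ has exact order $r^{-2}\theta^{-2}$.

The necessity result concerns the shape of the fixed-point set; we do not claim that directional closedness is necessary for an individual mapping. The quantitative results concern feasibility and give no rate for $\|x_n-x^*\|$.
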